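# Sharp Worst-Case Subsample Sizes in Longitudinal Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal subsampling theory for longitudinal data identifies the sampling probabilities that minimize an asymptotic variance, but it does not say how many subjects must be drawn. This paper studies the second question, in the worst case over data sets, for linear mixed models with arbitrary visit schedules. There are $d$ fixed effects and a fixed number $q$ of random effects, and the ratio of random-effect variance to error variance is at most $\kappa$. We construct pilot-free probabilities under which the weighted profile likelihood and information matrix are accurate to $\varepsilon$ at all parameter values. For $q\ge2$ they need order $\varepsilon^{-2}T\log T$ independent draws, where $T=(d+1)S$, and for large $\kappa$ no probabilities achieve a smaller order. The factor $S$ is $(\log\kappa)^q$ for uncorrelated random effects. For an unstructured covariance matrix it is $\sqrt\kappa$ if $q=2$, $\kappa/\log\kappa$ if $q=3$, and $\kappa$ if $q\ge4$. For probabilities bounded below by a multiple of the uniform ones, these powers of $\kappa$ are necessary even if only the maximum likelihood estimator is wanted, up to an arbitrarily small loss in the exponent when $q\ge3$. For a general linear covariance structure, the cost is polylogarithmic in $\kappa$ if the cone of covariance matrices is polyhedral, and at least of order $\sqrt\kappa$ otherwise.

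**Keywords:** Large data; Leverage scores; Random effects; Optimal subsampling

## 1 Introduction

Longitudinal databases can contain millions of subjects, each observed on a different schedule. Fitting a model to such data takes many evaluations of a likelihood that is not concave, so it is attractive to work with a weighted subsample of subjects. The analyst must then decide which subjects to favor and how many to draw.

The first decision has been studied extensively. Leverage scores are the standard choice in linear regression (Drineas et al, 2006; Ma et al, 2015), and Wang et al (2018) derived A-optimal probabilities for logistic regression. Wang et al (2023) obtained A- and L-optimal probabilities for balanced longitudinal data with compound symmetric errors, and they named subject-specific measurement times as a problem for future work. Related asymptotic results are available for marginal models (Han and Fu, 2023) and quantile regression (Li et al, 2026). Such results describe the subsample estimator once it is close to the full-data estimator. They do not say how large the subsample must be for this to happen.

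Finite-sample guarantees are the subject of the coreset literature, where observations are sampled according to their largest possible share of the objective (Langberg and Schulman, 2010; Feldman and Langberg, 2011). The closest result is due to Huang et al (2020). They treat the generalized least squares criterion, without the log-determinant, for panel data with autoregressive errors. For a fixed autoregressive order their subsample has size $\varepsilon^{-2}\lambda^{-1}d^3$ up to logarithms, where $\lambda^{-1}$ plays the role of a condition number. It enters linearly because the criterion is compared with ordinary least squares.

In this paper we consider the model of Laird and Ware (1982),

$$y_i=X_i\beta+Z_ib_i+e_i,\qquad b_i\sim\mathcal N(0,\sigma^2D),\quad e_i\sim\mathcal N(0,\sigma^2I),\qquad i=1,\dots,m. \tag{1}$$

Subject $i$ has $n_i$ measurements, $X_i$ is $n_i\times d$, $Z_i$ is $n_i\times q$, and all the $b_i$ and $e_i$ are independent. The model serves only to define the likelihood, and the data are arbitrary. Let $\kappa$ bound the eigenvalues of $Z_iDZ_i'$, in the sense of Assumption 1 below. We show that the required subsample size is governed by

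$$T=(d+1)S,\qquad S=\begin{cases}(\log\kappa)^q,& D\text{ diagonal (including }q=1),\\ \sqrt\kappa,& D\text{ unstructured},\ q=2,\\ \kappa/\log\kappa,& D\text{ unstructured},\ q=3,\\ \kappa,& D\text{ unstructured},\ q\ge4.\end{cases} \tag{2}$$

Thus a random intercept is cheap to subsample, however unbalanced the design. A single unknown correlation between an intercept and a slope raises the worst-case factor from $(\log\kappa)^2$ to $\sqrt\kappa$.

Several ingredients are borrowed. The upper bounds follow the sensitivity approach cited above, and computing leverage scores at several scales is a known device (Jambulapati et al, 2024). Observations in convex position were used for coreset lower bounds by Munteanu et al (2018). The contributions here are the scores (8), the matching orders (2), the lower bound for the estimator itself, and the classification of linear covariance structures.

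Section 2 sets up the likelihood. Section 3 gives the subsampling algorithm and its guarantee. Section 4 gives the lower bounds and the classification, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Likelihood in longitudinal mixed models

We write $A\preceq B$ if $B-A$ is positive semidefinite, $A^+$ for the Moore–Penrose inverse, and $\|A\|$ for the operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change between occurrences.

Let $W_i=(X_i,y_i)$, $\gamma=(-\beta',1)'$ and $\Omega_i(D)=I+Z_iDZ_i'$. Define

$$Q_i(D)=W_i'\Omega_i(D)^{-1}W_i,\qquad J_i(D)=\log\det\Omega_i(D),$$

and put $Q=\sum_iQ_i$, $J=\sum_iJ_i$ and $N=\sum_in_i$. Minus twice the log-likelihood is

$$N\log(2\pi\sigma^2)+J(D)+\sigma^{-2}\gamma'Q(D)\gamma .$$

The upper-left $d\times d$ block of $Q(D)/\sigma^2$ is the Fisher information for $\beta$. After profiling out $\sigma^2$ and dividing by $N$, the maximum likelihood estimator (MLE) of $(\beta,D)$ minimizes

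$$F(\beta,D)=\log\frac{\gamma'Q(D)\gamma}{N}+\frac{J(D)}N. \tag{3}$$

A *linear covariance structure* is a linear space $\mathcal L$ of symmetric $q\times q$ matrices that contains a positive definite matrix. Until Theorem 5, $\mathcal L$ consists either of the diagonal matrices or of all symmetric matrices (the unstructured case, with $q\ge2$).

## 3 Subsampling algorithms for longitudinal mixed models

We use the general procedure of Wang et al (2023). Draw $r$ subjects with replacement, with probabilities $\eta_i>0$, and set

$$w_i=\frac{\text{number of times subject }i\text{ is drawn}}{r\eta_i}. \tag{4}$$

Let $Q_w=\sum_iw_iQ_i$, $J_w=\sum_iw_iJ_i$ and $N_w=\sum_iw_in_i$, and define $F_w$ from these as in (3). A subsample MLE $(\tilde\beta,\tilde D)$ is a minimizer of $F_w$.

**Assumption 1** $Z_i'Z_i\preceq I$ for all $i$, and $D$ ranges over $\mathcal D=\{D\in\mathcal L:0\preceq D\preceq\kappa I\}$, where $\kappa\ge3$.

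**Assumption 2** No $\beta$ satisfies $y_i=X_i\beta$ for all $i$.

**Remark 1:** The condition on $Z_i$ is a choice of scale. Subjects may have fewer than $q$ measurements, and no moment conditions are imposed. Compound symmetry with at most $n$ visits and correlation in $[0,\rho_0]$ is the case $q=1$, $\kappa=n\rho_0/(1-\rho_0)$. Assumption 2 only ensures that $F$ is finite.

We call the weights *$\varepsilon$-accurate* if, for all $\beta\in\mathbb R^d$ and $D\in\mathcal D$,

$$(1-\varepsilon)Q(D)\preceq Q_w(D)\preceq(1+\varepsilon)Q(D), \tag{5}$$

$$|F_w(\beta,D)-F(\beta,D)|\le\varepsilon. \tag{6}$$

Then $F(\tilde\beta,\tilde D)\le\min F+2\varepsilon$, and the same holds within every submodel for $(\beta,D)$.

If $D$ were known, one would sample according to the leverage scores $h_i(D)=\operatorname{tr}\{Q(D)^+Q_i(D)\}$. We replace them by scores that do not involve $D$.

1. **Diagonal covariance**: Let $\mathcal G$ be the set of matrices in $\mathcal D$ whose diagonal entries have the form $2^j-1$, $j=0,1,\dots$, and put
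$$s_i=2\sum_{D_0\in\mathcal G}h_i(D_0). \tag{7}$$

2. **Unstructured covariance**: Let $P_i=Z_i'Z_i+I/(2\kappa)$, $U_i=P_i^{-1}Z_i'W_i$ and $u_i=\operatorname{vec}(U_i)$. Let $k_{ij}=\min\{1,\lambda_{\min}(P_i^{-1}P_j)\}$, and put
$$s_i=h_i(2\kappa I)+\ell_i,\qquad \ell_i=u_i'\Big(\sum_{j=1}^mk_{ij}u_ju_j'\Big)^+u_i. \tag{8}$$

The number $k_{ij}$ is the largest $k\le1$ with $kP_i\preceq P_j$. So $\ell_i$ is the leverage of subject $i$ among the subjects whose designs can substitute for its own.

**Theorem 1** *Under Assumption 1, the scores (7) and (8) satisfy*

$$Q_i(D)\preceq s_iQ(D)\ \text{ for all }i\text{ and all }D\in\mathcal D, \tag{9}$$

*and $\sum_is_i\le CT$. Scores with these two properties can be computed in $O(Nd^2(\log\kappa)^q)$ operations.*

Given such scores, we sample with the probabilities

$$\eta_i=\frac13\left(\frac{s_i}{\sum_js_j}+\frac{n_i}N+\frac1m\right). \tag{10}$$

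**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. If the probabilities (10) are used and*

$$r\ge C\varepsilon^{-2}\,(T+\log^2\kappa)\log(T/\delta), \tag{11}$$

*then the weights (4) are $\varepsilon$-accurate with probability at least $1-\delta$.*

For $q\ge2$ we have $\log^2\kappa\le CT$, so the size in (11) is of order $\varepsilon^{-2}T\log(T/\delta)$.

**Remark 2:** Serial correlation at irregular times can be included. Suppose that $e_i$ has covariance $\sigma^2R_i(\phi)$, where $R_i(\phi)_{jk}=\exp(-\phi|t_{ij}-t_{ik}|)$ and $0<\phi_-\le\phi\le\phi_+$. Suppose that each subject's times are distinct and that $Z_i'R_i(\phi)^{-1}Z_i\preceq I$ for all such $\phi$. Put $\Omega_i=R_i(\phi)+Z_iDZ_i'$, subtract the constant $\log\det R_i(\phi_-)$ from $J_i$, and let $B=1+\log(\phi_+/\phi_-)$. With the scores of Appendix F, Theorem 2 then holds uniformly in $\phi$ as well, with $T$ replaced by $BT$ and $\log\kappa$ by $B+\log\kappa$ in (11). No minimum spacing between visits is needed.

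## 4 Lower bounds and analysis

The next result shows that Theorem 1 has the best possible order. The same is true of Theorem 2 for fixed $\delta$, provided that $q\ge2$ or $d\ge\log\kappa$.

**Theorem 3** *Let $d\ge1$, $\kappa\ge C$ and $\varepsilon\le1/10$. There are data sets satisfying Assumptions 1 and 2, with arbitrarily many subjects, for which the following hold.*

*(a) Any scores satisfying (9) have sum at least $cT$.*

*(b) Any weights satisfying (5), however they are chosen, are nonzero on at least $cT$ subjects.*

*(c) For any probabilities $\eta_i$ and any $r\le c\varepsilon^{-2}T\log T$, the weights (4) satisfy (5) with probability less than $1/2$.*

The orders in (2) have a simple explanation. With a random intercept and slope, the variance of a measurement at time $t$ can be proportional to $1+c\kappa(t-t_0)^2$, for any $t_0$. Most of the information then comes from a window of width about $\kappa^{-1/2}$ around $t_0$, and the subsample must represent each of about $\sqrt\kappa$ windows. With $q-1$ slopes, the information from outside the window behaves like the sum of $\|j\|^{-2}$ over $\mathbb Z^{q-1}\setminus\{0\}$. This sum converges for $q=2$, diverges logarithmically for $q=3$, and diverges polynomially for $q\ge4$. The orders $\sqrt\kappa$, $\kappa/\log\kappa$ and $\kappa$ are also those of the expected range of a $\kappa$-step random walk in $q-1$ dimensions (Dvoretzky and Erdős, 1951).

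One might hope to avoid this cost by using a pilot estimate and asking only for a good estimator. The next theorem excludes this for all probabilities that contain a uniform component, as the practical probabilities of Wang et al (2023) do. The probabilities may depend on the full data in any way, including through the full-data MLE.

**Theorem 4** *Let $D$ be unstructured, and fix $q\ge2$ and $\alpha,\tau\in(0,1)$. There are positive constants $c_0,r_0,\kappa_0$, depending only on $q,\alpha,\tau$, such that for all $d\ge1$ and $\kappa\ge\kappa_0$ there are arbitrarily large data sets that satisfy Assumptions 1 and 2 and have the following property. For any probabilities with $\eta_i\ge\alpha/m$ and any $r$ with*

$$r_0\le r\le\begin{cases}c_0\,d\sqrt\kappa,&q=2,\\ d\,\kappa^{1-\tau},&q\ge3,\end{cases}$$

*with probability at least $1/2$ every subsample MLE satisfies $F(\tilde\beta,\tilde D)\ge\min F+c_0$.*

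The subsample MLE thus loses at least $c_0N/2$ in full-data log-likelihood. The cause is a spurious maximum of the subsample likelihood, which a local expansion around the full-data MLE does not detect. The probabilities (10) satisfy $\eta_i\ge1/(3m)$, so Theorems 2 and 4 identify the exponent of $\kappa$ for this problem as $1/2$ when $q=2$ and $1$ when $q\ge3$.

The last result determines which covariance structures are cheap to subsample.

**Theorem 5** *Let $\mathcal L$ be any linear covariance structure, of dimension $k$, and let $\mathcal C=\{D\in\mathcal L:D\succeq0\}$. Allow constants to depend on $\mathcal L$.*

*(a) If $\mathcal C$ is polyhedral, then under Assumption 1 there are scores satisfying (9) with sum at most $CT$, and Theorem 2 holds, with $S=(\log\kappa)^k$.*

*(b) If $\mathcal C$ is not polyhedral, then Theorem 3 holds with $S=\sqrt\kappa$.*

Diagonal and compound symmetric matrices $D$ fall under (a). Toeplitz matrices with $q\ge3$ fall under (b), as do block diagonal matrices with an unrestricted $2\times2$ block.

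## 5 Discussion

We determined the worst-case number of independent draws needed to reproduce the likelihood and information matrix of a mixed model with $q\ge2$ random effects and a diagonal or unstructured covariance matrix. This number is nearly linear in $d$ and does not depend on the number of subjects. Whether it grows polylogarithmically or polynomially in $\kappa$ is decided by the shape of the covariance cone.

Several gaps remain. For $q=1$ and $d<\log\kappa$, the term $\log^2\kappa$ in (11) has no counterpart in Theorem 3. For dependent or deterministic selection, our bounds differ by a factor $\varepsilon^{-2}\log T$ when $q\ge2$. Theorem 4 concerns a fixed accuracy and does not settle logarithmic factors. Finally, the lower bounds for $q\ge3$ use general random-effect covariates, so special designs such as polynomial growth curves may be cheaper.

## Appendix A Proof of Theorem 1

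We use two elementary facts. If $B_i\succeq0$ and $B=\sum_iB_i$, then

$$B_i\preceq\operatorname{tr}(B^+B_i)\,B,\qquad \sum_i\operatorname{tr}(B^+B_i)=\operatorname{rank}B. \tag{A1}$$

Also, since $Z_iZ_i'\preceq I$, both terms are positive semidefinite in

$$\Omega_i(D)=(I-Z_iZ_i')+Z_i(I+D)Z_i'. \tag{A2}$$

**Diagonal case.** Each $D\in\mathcal D$ has a $D_0\in\mathcal G$ with $I+D_0\preceq I+D\preceq2(I+D_0)$. By (A2), $\Omega_j(D_0)\preceq\Omega_j(D)\preceq2\Omega_j(D_0)$ for all $j$. Hence

$$Q_i(D)\preceq Q_i(D_0)\preceq h_i(D_0)Q(D_0)\preceq2h_i(D_0)Q(D).$$

This proves (9). By (A1), $\sum_is_i\le2(d+1)|\mathcal G|\le CT$. Each $D_0$ costs $O(Nd^2)$ operations by the Woodbury formula.

**Unstructured case.** Put $A_i=P_i^{-1}$ and $G=D\{I-D/(2\kappa)\}^{-1}\succeq0$. For invertible $D$ we have $D^{-1}+Z_i'Z_i=G^{-1}+A_i^{-1}$. Two applications of the Woodbury formula give

$$\Omega_i(D)^{-1}=I-Z_i(G^{-1}+A_i^{-1})^{-1}Z_i'=I-Z_iA_iZ_i'+Z_iA_i(A_i+G)^{-1}A_iZ_i'.$$

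Since $I-Z_iA_iZ_i'=\Omega_i(2\kappa I)^{-1}$, we obtain

$$Q_i(D)=Q_i(2\kappa I)+U_i'(A_i+G)^{-1}U_i. \tag{A3}$$

By continuity this holds for all $D\in\mathcal D$.

From $k_{ij}P_i\preceq P_j$ and $k_{ij}\le1$ we get $(A_j+G)^{-1}\succeq k_{ij}(A_i+G)^{-1}$. Write $(A_i+G)^{-1}=\sum_lv_lv_l'$, and let $x\in\mathbb R^{d+1}$. The number $v_l'U_jx$ is a linear functional of $u_j$, and the functional does not depend on $j$. So (A1) and $k_{ii}=1$ give

$$(v_l'U_ix)^2\le\ell_i\sum_jk_{ij}(v_l'U_jx)^2.$$

Summing over $l$ yields $U_i'(A_i+G)^{-1}U_i\preceq\ell_i\sum_jU_j'(A_j+G)^{-1}U_j$. Together with (A1) and (A3), this proves (9).

Since $\sum_ih_i(2\kappa I)\le d+1$, it remains to bound $\sum_i\ell_i$. Let $K=2\kappa+1$. The matrices $2\kappa P_i$ lie in $\mathcal P=\{P:I\preceq P\preceq KI\}$. Say that a subset of $\mathcal P$ has *spread* $t$ if $P\preceq t\bar P$ for any two of its members $P,\bar P$.

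**Lemma 1** *If $q=2$, then $\mathcal P$ has a partition into at most $C\sqrt K$ cells of spread $12$. If $q=3$ and $\sqrt K\le t\le K$, it has a partition into at most $CK/t$ cells of spread $10t$.*

*Proof* Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $P$, and let $e$ be a unit eigenvector for $\lambda_q$. Let $a$ and $b$ be $\lambda_1$ and $\lambda_q$ rounded down to powers of two. For unit vectors $e,f$,

$$ee'\preceq2ff'+2\|e-f\|^2I. \tag{A4}$$

Let $q=2$. Then $\frac12(aI+bee')\preceq P\preceq2(aI+bee')$. Group the matrices by $a$, by $b$, and by the arc containing $e$ in a partition of the circle into $O(\sqrt{b/a})$ arcs of diameter at most $\sqrt{a/b}$. If $\bar P$, with eigenvector $f$, is in the same cell as $P$, then (A4) gives $P\preceq6(aI+bff')\preceq12\bar P$. The number of cells is at most $C\sum_{a\le b}\sqrt{b/a}\le C\sqrt K$.

Let $q=3$, and first consider the matrices with $\lambda_2\le\sqrt K$. Those with $b\le t$ form one cell, of spread $2t$. The others satisfy

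$$\tfrac12(I+bee')\preceq P\preceq tI+2bee'.$$

Group them by $b$ and by the piece containing $e$ in a partition of the sphere into $O(b/t)$ pieces of diameter at most $\sqrt{t/b}$. Within a cell, (A4) gives $P\preceq5tI+4bff'\preceq10t\bar P$. Summing over $b$ gives $O(K/t)$ cells.

For the matrices with $\lambda_2>\sqrt K$, apply this construction to $KP^{-1}\in\mathcal P$. Its middle eigenvalue is below $\sqrt K$, and inversion preserves spread. □

Given a partition of spread $t$, let $B_i$ be the sum of $u_ju_j'$ over the subjects in the cell of subject $i$. These subjects have $k_{ij}\ge1/t$, so $\ell_i\le t\,u_i'B_i^+u_i$. By (A1), the numbers $u_i'B_i^+u_i$ sum to at most $q(d+1)$ within each cell. For $q=2$, Lemma 1 now gives $\sum_i\ell_i\le C(d+1)\sqrt\kappa$. For $q\ge4$, the single cell $\mathcal P$ has spread $K$ and gives $\sum_i\ell_i\le C(d+1)\kappa$.

For $q=3$ we combine all the partitions. Let $t_1,\dots,t_L$ be the powers of two in $[\sqrt K,K]$, so that $L\ge c\log\kappa$. Let $B_{il}$ be the matrix $B_i$ for the partition at level $t_l$, and put $\ell_{il}=u_i'B_{il}^+u_i$. A sum of distinct powers of two is at most twice its largest term, so

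$$k_{ij}\ge\frac1{20}\sum_{l=1}^L\frac{\mathbf 1\{i\text{ and }j\text{ share a cell at level }l\}}{t_l}.$$

If $u_i=0$ then $\ell_i=0$. Otherwise, (A1) gives

$$\sum_jk_{ij}u_ju_j'\succeq\frac1{20}\sum_l\frac{B_{il}}{t_l}\succeq\frac1{20}\Big(\sum_l\frac1{t_l\ell_{il}}\Big)u_iu_i'.$$

By the inequality between harmonic and arithmetic means,

$$\ell_i\le20\Big(\sum_l\frac1{t_l\ell_{il}}\Big)^{-1}\le\frac{20}{L^2}\sum_lt_l\ell_{il}.$$

Lemma 1 gives $\sum_it_l\ell_{il}\le C(d+1)K$ for each $l$. Hence $\sum_i\ell_i\le C(d+1)\kappa/\log\kappa$.

In each case, the upper bound for $\ell_i$ may be used in place of $\ell_i$. It consists of ordinary leverage scores within cells, which cost $O(md^2)$ operations per partition. □

## Appendix B Proof of Theorem 2

Fix $D_0\in\mathcal D$, and write

$$D=D_0+\frac1{2q}(I+D_0)^{1/2}\,\Theta\,(I+D_0)^{1/2}$$

with $\Theta$ symmetric. The *neighborhood* of $D_0$ consists of the $D$ for which the entries of $\Theta$ are real and at most $1/2$ in absolute value. The set $\mathcal D$ is covered by $O((\log\kappa)^q)$ neighborhoods in the diagonal case, using a geometric grid for the entries of $I+D$. It is covered by $O(\kappa^{q^2})$ neighborhoods in the unstructured case, using a $1/(4q)$-net. Both numbers are at most $T^C$.

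Now allow complex entries of modulus at most one. By (A2),

$$\Omega_i(D)=\Omega_i(D_0)^{1/2}(I+\Theta_i)\,\Omega_i(D_0)^{1/2},\qquad\|\Theta_i\|\le1/2. \tag{B1}$$

Expand $(I+\Theta_i)^{-1}=\sum_\nu M_{i\nu}\Theta^\nu$ in monomials of the $q(q+1)/2$ free entries of $\Theta$. The coefficients $M_{i\nu}$ are real symmetric matrices, and $\|M_{i\nu}\|\le2$ by Cauchy's estimate.

The kernel of $Q(D)$ is the common kernel of the $W_i$, so we may work on its orthogonal complement. Put $Y_i=\Omega_i(D_0)^{-1/2}W_iQ(D_0)^{-1/2}$. Then $\sum_iY_i'Y_i=I$, and Theorem 1 and (10) give $\|Y_i\|^2\le s_i\le CT\eta_i$. Moreover,

$$Q(D_0)^{-1/2}\{Q_w(D)-Q(D)\}Q(D_0)^{-1/2}=\sum_\nu E_\nu\Theta^\nu,\qquad E_\nu=\sum_i(w_i-1)Y_i'M_{i\nu}Y_i.$$

Each $E_\nu$ is a centered sum of $r$ independent matrices of norm at most $CT/r$. Since $(Y_i'M_{i\nu}Y_i)^2\preceq4s_iY_i'Y_i$, we also have $\|\mathbb EE_\nu^2\|\le CT/r$.

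The matrix Bernstein inequality (Tropp, 2012) concerns a sum $E$ of independent centered symmetric $p\times p$ matrices, each of norm at most $b$. It states that

$$\mathbb P(\|E\|\ge t)\le2p\exp\left\{-\frac{t^2/2}{\|\mathbb EE^2\|+bt/3}\right\}.$$

Let $\varepsilon_1=c_1\varepsilon$ for a small constant $c_1$. We obtain

$$\mathbb P\{\|E_\nu\|>\varepsilon_1(1+|\nu|)\}\le2(d+1)\exp\{-cr\varepsilon_1^2(1+|\nu|)/T\}.$$

Under (11), these probabilities sum to at most $\delta/3$ over all $\nu$ and all neighborhoods. Outside these events, on each neighborhood,

$$\Big\|\sum_\nu E_\nu\Theta^\nu\Big\|\le\varepsilon_1\sum_\nu(1+|\nu|)2^{-|\nu|}\le C\varepsilon_1.$$

Since $Q(D)\succeq\frac23Q(D_0)$ by (B1), condition (5) follows, with $C\varepsilon_1$ in place of $\varepsilon$.

Next, $J_i(D)=J_i(D_0)+\operatorname{tr}\log(I+\Theta_i)$ is holomorphic in $\Theta$ and bounded by $Cn_i\log\kappa$. Its Taylor coefficients $J_{i\nu}$ obey the same bound. As $\eta_i\ge n_i/(3N)$, Hoeffding's inequality gives

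$$\mathbb P\Big\{\Big|\sum_i(w_i-1)J_{i\nu}\Big|>\varepsilon_1(1+|\nu|)N\Big\}\le2\exp\{-cr\varepsilon_1^2(1+|\nu|)^2/\log^2\kappa\}.$$

The same summation shows that $|J_w-J|\le C\varepsilon_1N$ on $\mathcal D$, except with probability $\delta/3$. Hoeffding's inequality also gives $|N_w-N|\le\varepsilon_1N/\log(1+\kappa)$, except with probability $\delta/3$. Since $0\le J\le N\log(1+\kappa)$, these three bounds imply $|F_w-F|\le C\varepsilon_1$. Taking $c_1$ small proves (5) and (6). □

## Appendix C Proof of Theorem 3

**Lemma 2** *For $\kappa\ge C$ there are $M\ge cS$ triples $(z_a,p_a,D_a)$, with $z_a\in\mathbb R^q$, $\|z_a\|\le1$, $p_a>0$ and $D_a\in\mathcal D$, such that the numbers $K_{ab}=p_b/(1+z_b'D_az_b)$ satisfy*

$$\sum_{b\ne a}K_{ab}\le K_{aa}/2\quad\text{for all }a. \tag{C1}$$

*Proof* In the diagonal case, let $B$ be a large constant and let $a\in\{0,\dots,\lfloor\log_B\kappa\rfloor\}^q$. Put

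$$z_a=q^{-1/2}(B^{-a_l/2})_{l\le q},\qquad D_a=\operatorname{diag}(B^{a_l}),\qquad p_a=B^{-\sum_la_l/(q+1)}.$$

With $j=a-b$,

$$K_{ab}/K_{aa}\le2q\,B^{\sum_lj_l/(q+1)-\max(0,j_1,\dots,j_q)}\le2q\,B^{-\|j\|_\infty/(q+1)}.$$

The last step holds because the mean of the numbers $0,j_1,\dots,j_q$ is below their maximum by at least their range divided by $q+1$. For large $B$ the sum over $j\ne0$ is at most $1/2$.

In the unstructured case, let $k=\min(q-1,3)$, and let $a$ range over a grid of spacing $h$ in $[0,1]^k$. Put $p_a=1$, $z_a=\frac12(1,a',0)'$ and $D_a=\frac\kappa4B_a'B_a$, where $B_a=(-a,I_k,0)$ is $k\times q$. Then $\|z_a\|\le1$, $\|D_a\|\le\kappa$ and $z_b'D_az_b=\kappa\|a-b\|^2/16$. So $K_{aa}=1$, and

$$\sum_{b\ne a}K_{ab}\le\frac{16}{\kappa h^2}\sum_{\substack{j\in\mathbb Z^k\\0<\|j\|_\infty\le1/h}}\frac1{\|j\|^2}\le\frac{C}{\kappa h^2}\times\begin{cases}1,&k=1,\\ \log(2/h),&k=2,\\ 1/h,&k=3.\end{cases}$$

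In each case this is at most $1/2$ when $h^{-k}=cS$ with $c$ small. □

We now build the data. There are $G=(d+1)M\ge cT$ groups, indexed by pairs $(a,j)$ with $j\le d+1$. All groups have the same size $m_0$, which is arbitrary. Each subject in group $(a,j)$ has one measurement, with $Z_i=z_a'$ and with $W_i$ equal to $\sqrt{p_a}$ times the $j$-th unit row vector. Both assumptions hold, and

$$Q(D_a)_{jj}=m_0\sum_bK_{ab}\le\tfrac32m_0K_{aa}.$$

Thus (9) forces $s_i\ge2/(3m_0)$ for every subject, which proves (a).

Let $\omega_{aj}$ be the total weight of group $(a,j)$ divided by $m_0$. Condition (5) implies

$$\Big|\sum_bK_{ab}(\omega_{bj}-1)\Big|\le\tfrac32\varepsilon K_{aa}.$$

For each $j$, choose $a$ to maximize $|\omega_{aj}-1|$. By (C1), the left side is then at least $K_{aa}|\omega_{aj}-1|/2$. Therefore

$$|\omega_{aj}-1|\le3\varepsilon\quad\text{for all }a,j. \tag{C2}$$

Every group must receive nonzero weight. This proves (b), and it proves (c) when $r<G$.

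Suppose that $r\ge G$, and put $\varepsilon_1=\max(3\varepsilon,1/r)\le0.3$. At least $G/2$ groups have total sampling probability $p\le2/G$. Fix one of them, with normalized weight $\omega$.

Let $\mathbb P_1$ be the law under which the probabilities inside this group are multiplied by $1-2\varepsilon_1$ and the others are increased proportionally. The denominators in (4) are left unchanged. Under $\mathbb P_1$, $r\omega$ is a sum of $r$ independent nonnegative variables, each with mean $1-2\varepsilon_1$.

Feige (2006) proved that a sum of independent nonnegative variables with means at most one is less than its mean plus one with probability at least $1/13$. Hence $\mathbb P_1(\omega<1-\varepsilon_1)\ge1/13$.

The chi-square divergence of one draw under $\mathbb P_1$ from one draw under $\mathbb P$ is $4\varepsilon_1^2p/(1-p)\le16\varepsilon_1^2/G$. By the Cauchy–Schwarz inequality,

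$$\mathbb P(\omega<1-\varepsilon_1)\ge13^{-2}\exp(-16r\varepsilon_1^2/G)\ge13^{-2}G^{-1/2},$$

where the last step uses $r\le c\varepsilon^{-2}T\log T$ with $c$ small.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), and the group weights are increasing functions of disjoint sets of counts. So the probability that all group weights are at least $1-\varepsilon_1$ is at most the product of the individual probabilities. Thus (C2) holds with probability at most $\exp(-\sqrt G/338)$, which is less than $1/2$ for large $\kappa$. □

## Appendix D Proof of Theorem 4

**The data.** Let $k=\min(q,3)$. Vectors in $\mathbb R^k$ and $k\times k$ matrices are padded with zeros when $q>3$. For $u$ uniform on the unit sphere of $\mathbb R^k$, put

$$\Pi(D)=\mathbb E\,(1+u'Du)^{-1}.$$

Let $\zeta\in(0,1/2)$ be a small constant. By equicontinuity, there is a finite set $\mathcal U$ of unit vectors over which the average of $(1+u'Du)^{-1}$ is within a factor $1\pm\zeta$ of $\Pi(D)$ for all $D\in\mathcal D$. An integer $n>q$ and a number $\lambda>0$ are chosen below. There are two kinds of subjects.

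- There are $m_0$ identical *regular* subjects with $n$ measurements. They have $Z_i=(I_q,0)'$, $X_i=0$ and $y_i=(0,\dots,0,1)'$.
- There are $m_1$ *single-visit* subjects, divided equally among the types $(u,j,b)\in\mathcal U\times\{1,\dots,d\}\times\{-1,1\}$. With $a=(\lambda m_0/m_1)^{1/2}$, such a subject has $Z_i=u'$, $y_i=ab$, and $X_i$ equal to $a$ times the $j$-th unit row vector.

Choose $m_1/m_0$ between $\zeta n/\log(1+\kappa)$ and twice that value. Both assumptions hold, and replication makes the data set arbitrarily large.

Let $\omega_0$ and $\omega_1$ be the total weights of the two kinds, divided by $m_0$ and $m_1$. Each has mean one. The condition $\eta_i\ge\alpha/m$ gives

$$\operatorname{Var}(\omega_l)\le\frac{m}{r\alpha m_l},\qquad l=0,1. \tag{D1}$$

We have $\gamma'Q_w(D)\gamma=m_0\{\omega_0+H_w(\beta,D)\}$, where

$$H_w(\beta,D)=\frac\lambda{m_1}\sum_{i\text{ single-visit}}w_i\frac{(b_i-\beta_{j_i})^2}{1+u_i'Du_i}$$

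and $(u_i,j_i,b_i)$ now denotes the type of subject $i$. Every $J_i/n_i$ lies in $[0,\log(1+\kappa)]$, and the single-visit subjects account for a fraction at most $m_1\omega_1/(nm_0\omega_0)$ of $N_w$. So if $\omega_0\ge1/2$ and $\omega_1\le10$, then uniformly in $(\beta,D)$,

$$F_w+\log n=\log(1+H_w/\omega_0)+n^{-1}\log\det(I+D)+O(\zeta). \tag{D2}$$

The same formula holds for $F$ with all weights equal to one. The corresponding function $H$ satisfies $H(\beta,D)\ge H(0,D)$, and $H(0,D)$ is within a factor $1\pm\zeta$ of $\lambda\Pi(D)$.

**A spurious fit.** Fix $g\le\kappa$ and $h\in(0,1]$. For a unit vector $v\in\mathbb R^k$, put $D_v=g(I_k-vv')$. Then $u'D_vu=g\sin^2\psi$, where $\psi$ is the angle between $u$ and $v$. Say that $u$ is *near* $v$ if $\sin\psi\le h$. For uniform $v$ this has probability at most $h^{k-1}$. Define

$$\Pi(g,h)=\mathbb E\,\frac{\mathbf 1\{\sin\psi>h\}}{1+g\sin^2\psi}.$$

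**Lemma 3** *There is a random variable $V\ge0$ such that*

$$\inf_{\beta,v}H_w(\beta,D_v)\le\lambda\omega_1\Pi(g,h)+V,\qquad\mathbb EV\le8\lambda\Pi(g,0)\,rh^{k-1}/d.$$

*Proof* Let $\beta_j(v)$ be the sign $b$ of the first single-visit draw that has coordinate $j$ and direction near $v$. Put $\beta_j(v)=0$ if there is no such draw.

Consider a draw of type $(u,j,b)$. Call it *crowded* if some other draw has coordinate $j$ and direction near $v$. If it is not crowded, then $(b-\beta_j(v))^2$ is zero when $u$ is near $v$, and one otherwise. In all cases,

$$(b-\beta_j(v))^2\le\mathbf 1\{u\text{ is not near }v\}+4\cdot\mathbf 1\{\text{crowded}\}.$$

Insert this bound in $H_w(\beta(v),D_v)$ and average over uniform $v$. The first term contributes exactly $\lambda\omega_1\Pi(g,h)$. Let $V$ be the contribution of the second.

Let $p_j(v)$ be the total sampling probability of the subjects with coordinate $j$ and direction near $v$. Given its own value, a draw with coordinate $j$ is crowded with probability at most $rp_j(v)$. Hence

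$$\mathbb EV\le4\lambda(1+\zeta)\Pi(g,0)\,\frac rd\,\mathbb E_v\sum_jp_j(v).$$

The last expectation is at most $h^{k-1}$. □

**The case $q=2$.** Take $n=3$, $\zeta=1/4$ and $\lambda=\sqrt\kappa$. For a large constant $L$ and $\kappa\ge L^2$, take $g=\kappa/L$ and $h=L/\sqrt\kappa$. Integration over the circle gives

$$\Pi(D)=\det(I+D)^{-1/2},\qquad \Pi(g,h)\le1/(gh).$$

So $\lambda\Pi(g,h)\le1$ and $\lambda\Pi(g,0)\le\sqrt L$. If $r\le d\sqrt\kappa/(8L^{3/2})$, then $\mathbb EV\le1$.

Let $r\ge r_0$. By (D1) and Markov's inequality, with probability at least $1/2$ we have $\omega_0\ge1/2$, $\omega_1\le10$ and $V\le10$. On this event, (D2) and Lemma 3 give

$$\tfrac13\log\det(I+\tilde D)\le\tfrac13\log(1+\kappa/L)+C,$$

with $C$ independent of $L$. For the full data, (D2) then gives

$$F(\tilde\beta,\tilde D)\ge\log\lambda-\tfrac16\log\det(I+\tilde D)-C\ge\tfrac13\log\kappa+\tfrac16\log L-C.$$

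On the other hand, $F(0,\operatorname{diag}(\kappa,0))\le\frac13\log\kappa+C$. For large $L$ the difference is at least one.

**The case $q\ge3$.** Let $\theta=\log(2-\tau/4)$, and take

$$n=\lceil\log(1+\kappa)/\theta\rceil,\qquad\lambda=2\kappa/\log(1+\kappa),\qquad g=\kappa,\qquad h^2=\kappa^{-1+\tau/2}.$$

We choose $\zeta$ small in terms of $\tau$, and then $\kappa_0$ and $r_0$ large. Terms that vanish as $\kappa\to\infty$ are absorbed in $O(\zeta)$.

On the sphere of $\mathbb R^3$, $|\cos\psi|$ is uniform on $[0,1]$, and $\sin^2\psi$ has density $1/(2\sqrt{1-y})$ on $(0,1)$. It follows that

$$\lambda\Pi(\kappa,h)\le\frac{\log h^{-2}+C}{\log(1+\kappa)}\le1-\tau/2+\zeta,\qquad\lambda\Pi(\kappa,0)\le2.$$

For $r\le d\kappa^{1-\tau}$ we get $\mathbb EV\le16\kappa^{-\tau/2}$. Here $m_1/m_0$ is of order $\zeta$. By (D1) and Markov's inequality, with probability at least $1/2$ we therefore have $|\omega_0-1|\le\zeta$, $|\omega_1-1|\le\zeta$ and $V\le\zeta$. On this event, (D2) and Lemma 3 give

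$$\min F_w+\log n\le\log(2-\tau/2)+2\theta+O(\zeta).$$

Let $g_1\le g_2\le g_3$ be the eigenvalues of the upper-left $3\times3$ block of $\tilde D$. Put $x_l=1-\log(1+g_l)/\log(1+\kappa)$, so that $1\ge x_1\ge x_2\ge x_3\ge0$. Since $\det(I+\tilde D)\ge\prod_l(1+g_l)$, the last display and (D2) imply

$$x_1+x_2+x_3\ge\tau_1-O(\zeta),\qquad\tau_1=1-\log(2-\tau/2)/\theta>0. \tag{D3}$$

For the full data, $F(0,\kappa I_3)+\log n\le3\theta+O(\zeta)$. Therefore

$$F(\tilde\beta,\tilde D)-\min F\ge\log\{1+\lambda\Pi(\tilde D)\}-\theta(x_1+x_2+x_3)-O(\zeta). \tag{D4}$$

Measuring the angle from the first and from the third eigenvector, respectively, gives

$$\lambda\Pi(\tilde D)\ge\frac\lambda2\int_0^1\frac{dy}{1+g_1+\kappa y}\ge x_1,\qquad\lambda\Pi(\tilde D)\ge\lambda\int_0^1\frac{dz}{1+g_2+\kappa z^2}\ge\frac{c\,\kappa^{x_2/2}}{\log\kappa}.$$

If $x_2>\zeta$, the second bound makes (D4) at least one for large $\kappa$. Otherwise $x_2,x_3\le\zeta$. Then the first bound, (D3), and the inequality $\log(1+x_1)\ge x_1\log2$ show that (D4) is at least

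$$\tau_1(\log2-\theta)-O(\zeta).$$

Since $\theta<\log2$, this is a positive constant when $\zeta$ is small. □

## Appendix E Proof of Theorem 5

(a) Normalize the finitely many generators of $\mathcal C$ to have norm one. By Carathéodory's theorem, each $D\in\mathcal D$ is a nonnegative combination of at most $k$ of them. The coefficients are at most $\kappa$, because every term is positive semidefinite.

Let $\xi=1/(4q)$. Replace each coefficient below $\xi/k$ by zero, and round the others down to the form $(\xi/k)(1+\xi)^j$. The resulting $D_0\in\mathcal D$ satisfies

$$I+D_0\preceq I+D\preceq(1+\xi)(I+D_0),$$

and it belongs to a set $\mathcal G$ of size $O((\log\kappa)^k)$. Use this set in (7). The diagonal case of Appendix A applies unchanged. The neighborhoods of the points of $\mathcal G$ cover $\mathcal D$, so Appendix B applies as well.

(b) It suffices to prove Lemma 2 with $M\ge c\sqrt\kappa$. Give $\mathcal L$ the trace inner product and its norm $|\cdot|$, and fix a positive definite $D_*\in\mathcal L$. Let $a(z)$ be the orthogonal projection of $zz'$ on $\mathcal L$, so that $\langle a(z),D\rangle=z'Dz$ for $D\in\mathcal L$. The set $\mathcal K=\{a(z):z'D_*z=1\}$ is compact and semialgebraic, and

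$$\mathcal C=\{D\in\mathcal L:\langle b,D\rangle\ge0\text{ for all }b\in\mathcal K\}. \tag{E1}$$

For $R>0$, let $\mathcal K_R$ be the set of $a\in\mathcal K$ for which some $D\in\mathcal L$ with $|D|\le R$ satisfies

$$\langle a,D\rangle=0,\qquad\langle b,D\rangle\ge|b-a|^2\ \text{ for all }b\in\mathcal K. \tag{E2}$$

We use the classical farthest-point argument from the theory of exposed points. Suppose that $a$ is a farthest point of $\mathcal K$ from some $o\in\mathcal L$. Then $|b-a|^2\le2\langle a-b,a-o\rangle$ for all $b\in\mathcal K$. Since $\langle b,D_*\rangle=1$, (E2) holds with $D=2\langle a,a-o\rangle D_*-2(a-o)$. So every farthest point lies in some $\mathcal K_R$.

The closed convex hull of the farthest points contains $\mathcal K$. Otherwise some functional $\langle\cdot,v\rangle$ would have a larger maximum on $\mathcal K$ than on that hull. But its values at the farthest points from $o=-tv$ converge to its maximum on $\mathcal K$ as $t\to\infty$, a contradiction.

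If $\bigcup_R\mathcal K_R$ were finite, the convex hull of $\mathcal K$ would therefore be a polytope, and $\mathcal C$ would be polyhedral by (E1). Hence the increasing sets $\mathcal K_R$ have unbounded cardinality. They form a semialgebraic family, and the number of connected components in such a family is uniformly bounded (Bochnak et al, 1998). So some $\mathcal K_R$ has a connected component with more than one point.

Some linear functional of norm one maps this component onto an interval of positive length. For every small $h$ we can thus choose points $a(z_1),\dots,a(z_M)\in\mathcal K_R$ with $M\ge c/h$ and $|a(z_s)-a(z_t)|\ge h|s-t|$.

Let $D_t$ be $\kappa/R$ times the matrix given by (E2) for $a(z_t)$. It lies in $\mathcal D$ by (E1). Multiply all the $z_t$ by $\lambda_{\min}(D_*)^{1/2}$, so that $\|z_t\|\le1$. Then $z_t'D_tz_t=0$ and $z_s'D_tz_s\ge c\kappa h^2(s-t)^2$. With $p_t=1$ and $h=C/\sqrt\kappa$ for a large $C$, condition (C1) holds. □

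## Appendix F Proof of Remark 2

For $\operatorname{Re}\phi>0$, the function $e^{-\phi|t|}$ is the Fourier transform of $f_\phi(x)=\phi/\{\pi(\phi^2+x^2)\}$. If $\phi_0>0$ and the complex number $\phi$ satisfies $|\phi-\phi_0|\le\phi_0/20$, then $|f_\phi/f_{\phi_0}-1|\le1/4$ on the real line. The Cauchy–Schwarz inequality in this Fourier representation gives, for any measurement times,

$$\big\|R_i(\phi_0)^{-1/2}\{R_i(\phi)-R_i(\phi_0)\}R_i(\phi_0)^{-1/2}\big\|\le1/4. \tag{F1}$$

Cover $[\phi_-,\phi_+]$ by $O(B)$ intervals with centers $\phi_0\in[\phi_-,\phi_+]$ and radii $\phi_0/40$. At each center, compute the scores of Theorem 1 for the whitened data $R_i(\phi_0)^{-1/2}(W_i,Z_i)$, which satisfy Assumption 1. Let $s_i$ be the sum of these scores over the centers. Then $\sum_is_i\le CBT$, and (9) holds at every center.

In Appendix B, replace $1/(2q)$ by $1/(4q)$ and add the complex variable $20(\phi-\phi_0)/\phi_0$. Since $Z_iZ_i'\preceq R_i(\phi_0)$, inequality (F1) shows that (B1) still holds. Applying (F1) along a chain of $O(B)$ points starting at $\phi_-$ gives $|J_i|\le Cn_i(B+\log\kappa)$. The rest of Appendix B then applies with the stated replacements. □
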